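# Exact Error Exponents for Binary Classification of High-Dimensional Random Tensors with Imperfectly Known Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pham, Boyer and Nielsen computed the Chernoff exponent for detecting a large random tensor with Gaussian core in white Gaussian noise, assuming that the detector knows the factor matrices exactly. We remove this assumption. For a Canonical Polyadic Decomposition (CPD) of fixed order, with all mode sizes diverging and a number of components proportional to the number $N$ of tensor entries, we allow independent centered factor entries of finite variance, identically distributed within each factor and observed through arbitrary memoryless channels. We obtain the exact exponent of the minimal Bayes error at every Signal to Noise Ratio (SNR), together with a quadratic detector that attains it. The factor laws and the channels enter through a single number $\kappa\in[0,1]$, and the exponent is strictly increasing in $\kappa$. The earlier formula is the case $\kappa=1$. If one factor is completely hidden, the energy detector has the optimal exponent. For a Tucker Decomposition (TKD) of order at least three, with Gaussian factors whose dimensions are all proportional to $n$, a detector that knows none of the factors attains the known-factor exponent for almost every realization of them. The Bayes error averaged over the factors, however, decays only at speed $n^2\log n$, with a constant that we determine.

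**Keywords:** Bayesian detection; Chernoff information; side information; large random tensor; relative Fisher information; random matrix theory

## 1. Introduction

### 1.1. State-of-the-Art and Problem Statement

Consider deciding whether a vectorized tensor $y\in\mathbb R^N$ is pure noise or contains a signal $\Phi x$. The core $x$ is Gaussian, and $\Phi$ is a Khatri–Rao product (CPD) or a Kronecker product (TKD) of random factor matrices. Extending [2], Pham, Boyer and Nielsen [1, Results 1 and 5] found the almost sure limit of the normalized Chernoff divergence for Gaussian factors. Their detector is given $\Phi$. Both hypotheses are then Gaussian, and the divergence is a function of the eigenvalues of $\Phi\Phi^T$.

These eigenvalues are now well understood. The Marchenko–Pastur limit of [3] has been complemented by fluctuation results [4], by results for growing tensor order [5,6], and by results for correlated factors [7]. Such theorems enlarge the class of factors for which the computation of [1] can be made, but the detector must still know $\Phi$.

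If the factors are noisy, quantized or partly missing, the alternative becomes a mixture of Gaussian laws, and its likelihood is no longer a spectral quantity. In the CPD case the number of hidden variables is much larger than $N$, so a union bound over them is of no use. Nor is it enough to approximate typical signals by Gaussian vectors, because errors occur on events of probability $e^{-\Theta(N)}$.

The closest work on uncertain matrices concerns estimation with an i.i.d. sensing matrix, by message passing [8] and by the replica method [9]. Error exponents are known for a single source with an unknown channel [10] and for minimax detection with an uncertain spectral density [11]. For tensors, detection thresholds have been studied for one spike [12] and for sums of random tensors [13]. To our knowledge, the exponent with imperfectly known factors has not been determined in the regime of [1], even for an i.i.d. Gaussian matrix.

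Result 1 determines it for the CPD, under the assumptions of Definition 1. It contains [1, Result 1] as the case $\kappa=1$, and its new content is the range $\kappa<1$. Result 4 treats the TKD with Gaussian factors, proportional dimensions and order $Q\ge3$.

Several ingredients are borrowed. Treating matrix uncertainty as additional white noise is the idea behind [8,9]. The Gaussian log-determinant in Appendix C belongs to the information-plus-noise family of [14], although we evaluate it directly. We also use Lindeberg replacement [15], a cavity argument [16], and second derivatives in the spirit of second-order Poincaré inequalities [17]. The net argument for the TKD is standard in universal hypothesis testing [18]. The main new step is Lemma 6, which shows that the score of the mixture is asymptotically linear on the rare observations that cause errors.

### 1.2. Paper Organisation

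Section 2 fixes the models and recalls the tools. Section 3 relates the Bayes error to a relative Fisher information. Section 4 states the results, and Section 5 evaluates them for several channels. Section 6 lists the remaining questions. The longer proofs are in the appendices.

## 2. Tensor Models and Random Matrix Theory

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the trace norm, and we set $\tau(M)=\operatorname{Tr}M/N$. The order $Q$ is fixed and $N=N_1\cdots N_Q$. Limits are taken along a sequence of sizes with $N$ strictly increasing. Constants $C$ do not depend on the sizes.

### 2.1. The CPD and TKD Models

**Definition 1 (CPD with side information).** *For $1\le q\le Q$, let $(A_q,O_q)$ be a pair with a fixed law, where $A_q$ is real, $\mathbb EA_q=0$, $\mathbb EA_q^2=1$, and $O_q$ takes values in a standard Borel space. The factor $\Phi^{(q)}$ has size $N_q\times R$. The pairs $(\sqrt{N_q}\,\Phi^{(q)}_{ir},\omega^{(q)}_{ir})$ are independent and distributed as $(A_q,O_q)$. The side information is $\omega=(\omega^{(q)}_{ir})$, and*
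$$\Phi=\Phi^{(Q)}\odot\cdots\odot\Phi^{(1)},\qquad \min_qN_q\to\infty,\qquad R/N\to c\in(0,\infty).$$

Here $\odot$ is the columnwise Kronecker product. The mode sizes may grow at unrelated rates. We put
$$\kappa=\prod_{q=1}^Q\mathbb E\big[\mathbb E(A_q|O_q)^2\big],\qquad \hat\Phi=\mathbb E[\Phi|\omega],\qquad \Xi=\Phi-\hat\Phi .$$
The matrix $\hat\Phi$ is the Khatri–Rao product of the entrywise posterior means. The columns of $\Phi,\hat\Phi,\Xi$ are $\phi_r,\hat\phi_r,\xi_r$, and $\omega_r$ is the side information on column $r$.

**Definition 2 (TKD).** *The factors $\Phi^{(q)}$ are independent $N_q\times M_q$ matrices with i.i.d. $\mathcal N(0,1/N_q)$ entries, and $\Phi=\Phi^{(Q)}\otimes\cdots\otimes\Phi^{(1)}$. As $n\to\infty$, each $N_q/n$ has a finite positive limit and $M_q/N_q\to c_q\in(0,1)$.*

### 2.2. The Marchenko–Pastur Distribution

Let $W$ be $N\times R$ with i.i.d. $\mathcal N(0,1/N)$ entries, and let $R/N\to c$. Almost surely, $\|W\|\to1+\sqrt c$ and the empirical eigenvalue distribution of $WW^T$ converges to a compactly supported law $\nu_c$ [19]. We write $\langle f\rangle=\int f(\lambda)\nu_c(\mathrm d\lambda)$. This law gives mass $\min(1,c)$ to $(0,\infty)$, and $\langle\lambda\rangle=c$, $\langle\lambda^2\rangle=c+c^2$. For $p>0$,
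$$\Big\langle\frac{\lambda}{\lambda+p}\Big\rangle=\frac{c\,m_p}{1+m_p},\qquad m_p=\Big\langle\frac1{\lambda+p}\Big\rangle. \tag{1}$$

### 2.3. Gaussian Inequalities

Let $G$ be a Gaussian vector with density $g$ and covariance at most $bI$. The Poincaré and logarithmic Sobolev inequalities state that, for a smooth vector-valued $F$ and a smooth density $p$,
$$\mathbb E\|F(G)-\mathbb EF(G)\|^2\le b\,\mathbb E\|\nabla F(G)\|_F^2,\qquad \mathrm{KL}(p\|g)\le\frac b2\int p\,\Big\|\nabla\log\frac pg\Big\|^2 .$$
If $F$ is real and $L$-Lipschitz, then $\log\mathbb Ee^{F(G)-\mathbb EF(G)}\le bL^2/2$. These facts are in [20], as are the Efron–Stein, Hoeffding, bounded differences, symmetrization and contraction inequalities.

## 3. Classification in an Information Geometry Framework

### 3.1. Formulation with Side Information

Normalize the noise variance to one and let $\rho>0$ be the SNR. The equiprobable hypotheses are
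$$\mathcal H_0:\ y=z,\qquad \mathcal H_1:\ y=\Phi x+z,$$
where $z\sim\mathcal N(0,I)$, $x\sim\mathcal N(0,\rho I)$ and $(\Phi,\omega)$ are independent. The law of $(\Phi,\omega)$ is the same under both hypotheses. The detector knows $\rho$ and this law, and it observes $(y,\omega)$.

Let $p_0,p_1$ be the densities of $y$ given $\omega$. For $0<s<1$, set
$$P_e^{(N)}=\frac12\int\min(p_0,p_1),\qquad \mu_N(s)=\log\int p_0^{1-s}p_1^s .$$
Both are functions of $\omega$, and $\mathbb EP_e^{(N)}$ is the overall minimal Bayes error. When $\omega$ determines $\Phi$, $\mu_N$ is the function studied in [1].

### 3.2. Tightness of the Chernoff Bound

The next lemma is the usual change of measure from large deviation theory [21].

**Lemma 1.** *Suppose that $\mu_N/N\to-E$ pointwise on $(0,1)$ and that $E'(s^\star)=0$ for some $s^\star\in(0,1)$. Then $N^{-1}\log P_e^{(N)}\to-E(s^\star)$.*

**Proof.** Let $\ell=\log(p_1/p_0)$, and let $\mathbb E^\star$ refer to the density proportional to $p_0^{1-s^\star}p_1^{s^\star}$. Since $N^{-1}\log\mathbb E^\star e^{\pm\epsilon\ell}\to E(s^\star)-E(s^\star\pm\epsilon)=o(\epsilon)$, Markov's inequality gives $\ell/N\to0$ in probability under this density. Now use
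$$2P_e^{(N)}=e^{\mu_N(s^\star)}\,\mathbb E^\star\min\big(e^{-s^\star\ell},e^{(1-s^\star)\ell}\big).\qquad\square$$

### 3.3. Relative Fisher Information

Fix $s$ and a matrix $\hat\Sigma\succeq I$ depending on $\omega$ only. Define
$$S(y)=\tfrac12y^T(I-\hat\Sigma^{-1})y,\qquad Z_0=\int e^{sS}p_0,\qquad Z_1=\int e^{-(1-s)S}p_1. \tag{2}$$
Let $\tilde P$ be the law of $(\Phi,x,z)$ given $\omega$, reweighted by $e^{-(1-s)S(y)}/Z_1$ with $y=\Phi x+z$. The weight is a function of $y$, so conditional laws given $y$ are the same under $\tilde P$ and under $\mathcal H_1$. Put $\bar z=\tilde{\mathbb E}[z|y]$ and $\bar x=\tilde{\mathbb E}[x|y]$.

**Lemma 2.** *We have*
$$-\tfrac12\tilde{\mathbb E}\|\bar z-\hat\Sigma^{-1}y\|^2\ \le\ \mu_N(s)-(1-s)\log Z_0-s\log Z_1\ \le\ 0 .$$

**Proof.** With $g=e^{sS}p_0/Z_0$ and $\tilde p=e^{-(1-s)S}p_1/Z_1$, the middle expression equals $\log\int g^{1-s}\tilde p^s$. It is nonpositive by Hölder's inequality, and at least $-(1-s)\mathrm{KL}(\tilde p\|g)$ by Jensen's inequality. The density $g$ is Gaussian with covariance at most $I/(1-s)$. Since $\nabla\log p_1=-\bar z$, we have $\nabla\log(\tilde p/g)=\hat\Sigma^{-1}y-\bar z$. The logarithmic Sobolev inequality finishes the proof. $\square$

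## 4. Error Exponents with Imperfectly Known Factors

### 4.1. The CPD Case

Let
$$h(u)=\tfrac12(u-1-\log u),\qquad f_s(t)=\tfrac12\log(1+(1-s)t)-\tfrac{1-s}2\log(1+t).$$
For $u,w>0$, define two numbers and two functions of $\lambda$:
$$a=(1-\kappa)c\rho u,\qquad \gamma=\frac{\rho u}w,\qquad t=a+\kappa\gamma\lambda,\qquad d=\frac{(1-s)t}{(1+t)(1+(1-s)t)} .$$
The exponent will be
$$E_\kappa(s)=\min_{u>0}\max_{w>0}H(u,w),\qquad H(u,w)=sc\,[h(u)-h(w)]+\langle f_s(t)\rangle. \tag{3}$$

**Lemma 3.** *The function $H$ has a unique saddle point, characterized by*
$$c(1-u)=\langle td\rangle,\qquad c(1-w)=\kappa\gamma\langle\lambda d\rangle. \tag{4}$$
*It satisfies $0<u\le w\le1$ and*
$$\gamma^{-1}=\rho^{-1}+(1-\kappa)\langle d\rangle. \tag{5}$$
*The function $E_\kappa(s)$ is smooth in $(s,\kappa)$ and attains its maximum $E_\kappa^\star>0$ at some $s^\star\in(0,1)$.*

**Proof.** See Appendix A. $\square$

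From now on, $u,w,a,\gamma,t,d$ are evaluated at the saddle point. We set
$$\hat\Sigma=(1+a)I+\gamma\hat\Phi\hat\Phi^T,$$
$$\Lambda_0=\frac12\Big\langle\log\frac{1+t}{1+(1-s)t}\Big\rangle,\qquad \Lambda_1=c[h(w)-h(u)]-\frac12\big\langle\log(1+(1-s)t)\big\rangle .$$
Then $(1-s)\Lambda_0+s\Lambda_1=-E_\kappa(s)$.

**Result 1.** *In the model of Definition 1, the following statements hold for every $\rho>0$.*

1. *Almost surely, $\mu_N(s)/N\to-E_\kappa(s)$ for all $s\in(0,1)$.*
2. *Almost surely, $N^{-1}\log P_e^{(N)}\to-E_\kappa^\star$. Also, $N^{-1}\log\mathbb EP_e^{(N)}\to-E_\kappa^\star$.*
3. *Take $s=s^\star$. The detector that chooses $\mathcal H_1$ when*
$$\tfrac12\,y^T\Big(I-\big[(1+a)I+\gamma\hat\Phi\hat\Phi^T\big]^{-1}\Big)y>N(\Lambda_0-\Lambda_1) \tag{6}$$
*attains the exponent $E_\kappa^\star$ in both senses.*

**Remark 1.** *For $\kappa=1$, we have $u=w$ and $E_1(s)=\langle f_s(\rho\lambda)\rangle$, the integral evaluated in [1, Result 1]. If one factor is completely hidden, then $\kappa=0$, whatever is known about the others. In that case*
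$$E_0(s)=\min_{u>0}\{sc\,h(u)+f_s(c\rho u)\},$$
*and (6) is the energy detector.*

The proof uses only three properties of the columns. Call a model *admissible* if the pairs $(\omega_r,\phi_r)$ are i.i.d., $\hat\phi_r$ is a function of $\omega_r$ (the same function for all $r$), $\xi_r=\phi_r-\hat\phi_r$ vanishes when $\kappa=1$, and the conditions below hold. In them, $\xi_1'$ is a conditionally independent copy of $\xi_1$ given $\omega_1$.

- **(C1)** $\displaystyle\sup_{\|M\|\le1}\mathbb E\Big[|\hat\phi_1^TM\hat\phi_1-\kappa\tau(M)|+|\hat\phi_1^TM\xi_1|+|\xi_1^TM\xi_1-(1-\kappa)\tau(M)|\Big]\to0$.
- **(C2)** $\displaystyle\mathbb E\sup_{\|M\|\le1}\mathbb E\Big[|\xi_1^TM\xi_1-\xi_1'^TM\xi_1'|+|\xi_1^T\xi_1'|\ \Big|\ \omega_1\Big]\to0$.
- **(C3)** $N\|\mathbb E\xi_1\xi_1^T\|$ is bounded, and $N(\xi_1^T\xi_2)^2$ is uniformly integrable.

Call the model *bounded* if $\|\phi_r\|\le2$ and $\|\hat\phi_r\|\le2$.

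**Lemma 4.** *The model of Definition 1 is admissible. There is also a bounded admissible model, with the same $\omega$ and $\kappa$, whose function $\mu_N^\circ$ satisfies $\mu_N(s)\ge\mu_N^\circ(s)-o(N)$ almost surely.*

**Proof.** See Appendix B. $\square$

**Lemma 5.** *In an admissible model, $N^{-1}\log Z_i\to\Lambda_i$ almost surely and $N^{-1}\log\mathbb EZ_i\to\Lambda_i$, for $i=0,1$. If $\kappa<1$, then for almost every $\omega$,*
$$\|x\|^2/R\to\rho u,\qquad \|z\|^2/N\to1-\langle d\rangle\qquad\text{in $\tilde P$-probability.} \tag{7}$$

**Proof.** See Appendix C. $\square$

**Lemma 6.** *In a bounded admissible model, $\tilde{\mathbb E}\|\bar z-\hat\Sigma^{-1}y\|^2=o(N)$ almost surely.*

**Proof.** See Appendix D. $\square$

**Proof of Result 1.** Fix $s$. Lemmas 2 and 5 give $\limsup\mu_N(s)/N\le-E_\kappa(s)$ almost surely. In the bounded model of Lemma 4, Lemmas 2, 5 and 6 give $\mu_N^\circ(s)/N\to-E_\kappa(s)$. This proves the first statement for all rational $s$, and convexity of $\mu_N$ extends it to all $s$.

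Lemma 1 now gives the almost sure limit for $P_e^{(N)}$. It follows that $\liminf N^{-1}\log\mathbb EP_e^{(N)}\ge-E_\kappa^\star$. By Markov's inequality, the two error probabilities of (6) given $\omega$ are at most
$$Z_0\,e^{-s^\star N(\Lambda_0-\Lambda_1)}\qquad\text{and}\qquad Z_1\,e^{(1-s^\star)N(\Lambda_0-\Lambda_1)} .$$
By Lemma 5, these bounds are almost surely $e^{-NE_\kappa^\star+o(N)}$, and so are their expectations. $\square$

#### 4.1.1. The Value of Side Information

**Result 2.** *For all $c,\rho>0$ and $s\in(0,1)$, $E_\kappa(s)$ is strictly increasing in $\kappa\in[0,1]$. Hence so is $E_\kappa^\star$.*

**Proof.** Let $\kappa>0$. Put $b=\kappa\gamma$, $X=b\langle d\rangle$ and $Y=b\langle\lambda d\rangle/c=1-w$. Since $f_s'(t)=sd/2$, differentiation at the saddle point gives
$$\partial_\kappa E_\kappa(s)=\frac{s\gamma}2\langle(\lambda-cw)d\rangle=\frac{sc}{2\kappa}\,[Y-(1-Y)X].$$
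With $p=((1-s)^{-1}+a)/b$ and $p'=(1+a)/b$, we have $sbd=(\lambda+p)^{-1}-(1-s)(\lambda+p')^{-1}$. Let $k(m)=m/(1+m)$. Equation (1) yields
$$m_p=sX+(1-s)m_{p'},\qquad k(m_p)=sY+(1-s)k(m_{p'}).$$
As $k$ is strictly concave and $m_p\ne m_{p'}$, we get $Y>X/(1+X)$. The derivative is therefore positive. $\square$

#### 4.1.2. Small and Large SNR Scenarios

**Result 3.** *For fixed $c$ and $\kappa$,*
$$E_\kappa^\star=\frac{c(c+\kappa^2)}{16}\rho^2+O(\rho^3)\quad(\rho\to0),\qquad E_\kappa^\star\sim\frac{\min(1,c)}2\log\rho\quad(\rho\to\infty).$$

**Proof.** Since $d\le t\le\rho(c+\lambda)$, Equation (4) gives $u,w=1+O(\rho^2)$. Also, $f_s(t)=s(1-s)t^2/4+O(t^3)$. Both estimates are uniform in $s$. The first claim follows from $\langle((1-\kappa)c+\kappa\lambda)^2\rangle=c(c+\kappa^2)$.

For the second claim, note that $\frac12\log(1-s)\le f_s(t)-\frac s2\log(1+t)\le0$. The upper bound gives $E_1^\star\le\frac12\min(1,c)\log\rho+O(1)$. The lower bound, with $u\le1$ and $2h(u)\ge\log(1/u)-1$, gives $E_0(s)\ge\frac s2\min(1,c)\log(c\rho)-C_s$. Apply Result 2, let $\rho\to\infty$, and then let $s\to1$. $\square$

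### 4.2. The TKD Case

When the factors of Definition 2 are known, [1, Result 5] states that $\mu_N(s)/N\to-E_\otimes(s)$ almost surely, where
$$E_\otimes(s)=\int f_s(\rho\lambda_1\cdots\lambda_Q)\,\nu_{c_1}(\mathrm d\lambda_1)\cdots\nu_{c_Q}(\mathrm d\lambda_Q). \tag{8}$$
This function is smooth and positive on $(0,1)$ and vanishes at the endpoints. By Lemma 1, its maximum $E_\otimes^\star$ is the almost sure Bayes exponent with known factors.

**Result 4.** *In the model of Definition 2, let $Q\ge3$ and $\rho>0$.*

1. *There is a detector using only $y$ whose error probability, conditional on the factors, is almost surely $e^{-NE_\otimes^\star+o(N)}$.*
2. *For any side information about the factors, from none to complete,*
$$\log\mathbb EP_e^{(N)}=-\Big(\frac{Q-2}4+o(1)\Big)\min_q(N_qM_q)\,\log n .$$

**Proof.** See Appendix E. $\square$

**Remark 2.** *The two statements are compatible because the average is dominated by rare realizations in which a factor is very small. In the CPD model, by contrast, the almost sure and averaged exponents coincide.*

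## 5. Illustrations

By Result 3, the fraction of the known-factor CPD exponent that survives at low SNR is $(c+\kappa^2)/(c+1)$. The table evaluates this formula for Gaussian factors with $Q=3$ and $c=1/2$, the values used in the experiments of [1].

| Knowledge of the factors | $\kappa$ | Fraction |
|---|---|---|
| Exact | $1$ | $1$ |
| Additive Gaussian errors of relative variance $0.01$ | $1.01^{-3}$ | $0.96$ |
| Each entry erased with probability $0.1$ | $0.9^3$ | $0.69$ |
| Signs only | $(2/\pi)^3$ | $0.38$ |
| One factor hidden | $0$ | $1/3$ |

## 6. Conclusions

For the CPD of Definition 1, the effect of entrywise side information on the Bayes exponent is described by the single parameter $\kappa$, and a quadratic detector attains that exponent. For the TKD of Definition 2 with $Q\ge3$, the factors are not needed to attain the almost sure exponent. The proofs rely on a Gaussian core and a fixed order. Non-Gaussian cores, bounded mode sizes and the TKD of order two are not covered.

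## Appendix A. Proof of Lemma 3

Since $f_s'(t)=sd/2$, the critical point equations are (4). Their difference is $c(w-u)=a\langle d\rangle$, which is (5).

For existence, map $(u,\gamma)\in[0,1]\times[0,\rho]$ to $(u',\gamma')$, where
$$\frac1{\gamma'}=\frac1\rho+(1-\kappa)\langle d\rangle,\qquad u'=\frac{\gamma'}\rho\Big(1-\frac{\kappa\gamma\langle\lambda d\rangle}c\Big).$$
The function $\kappa\gamma\lambda d$ takes values in $[0,1)$ and vanishes at $\lambda=0$, so its mean is less than $c$. Thus $(u',\gamma')\in(0,1]\times(0,\rho]$. Brouwer's theorem gives a fixed point. With $w=\rho u/\gamma$, it solves (4) and satisfies $0<u\le w\le1$.

The second derivative of $H$ in $\log u$ is positive, because $uh'(u)$ has positive derivative and $tf_s'(t)$ is increasing. For the variable $w$, put $b=\kappa\rho u\lambda$. Up to a term independent of $w$,
$$s\log w+2f_s(a+b/w)=\log(w+p)-(1-s)\log(w+p'),$$
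where $p=b/((1-s)^{-1}+a)\le p'=b/(1+a)$. The right-hand side has negative second derivative. As $\nu_c((0,\infty))\le c$, it follows that $\partial_w^2H<0$.

The critical point is therefore the unique saddle point, and the Hessian there is nonsingular. The implicit function theorem gives smoothness. Finally,
$$0<H(u,1)\le E_\kappa(s)\le H(w,w)\le\langle f_s(\rho(c+\lambda))\rangle,$$
and the last term vanishes as $s\to0$ and as $s\to1$. The maximum is thus attained inside $(0,1)$. $\square$

## Appendix B. Proof of Lemma 4

**Admissibility.** Consider a Kronecker product $\phi$ of $Q$ vectors with independent entries, bounded by $CN_q^{-1/2}$ in mode $q$. Let $\|M\|,\|v\|\le C$. As a function of the $q$-th vector $b$, the quantity $\phi^TM\phi+v^T\phi$ has the form $b^TM'b+v'^Tb$, with $M'$ symmetric and $\|M'\|,\|v'\|\le C$. Resampling $b_i$ changes it by at most
$$CN_q^{-1/2}\big(|(M'b)_i|+|v_i'|+N_q^{-1/2}\big).$$
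By the Efron–Stein inequality, its variance is $O(1/\min_qN_q)$.

If the $A_q$ are bounded, apply this bound to $\phi_1$, to $\hat\phi_1$, and to $\phi_1$ given $\omega_1$. Since $\mathbb E\phi_1\phi_1^T=I/N$, $\mathbb E\hat\phi_1\hat\phi_1^T=\kappa I/N$ and $\mathbb E[\xi_1|\omega_1]=0$, we obtain (C1) and (C2).

In general, approximate each $A_q$ within $\epsilon$ in $L^2$ by a bounded, centered function of $A_q$ with unit variance. The vectors $\phi_1,\hat\phi_1,\xi_1$ change by $O(\epsilon)$ in $L^2$, uniformly in the sizes. Hence $\kappa$ and the expressions in (C1) and (C2) change by $O(\epsilon)$, and both conditions follow.

For (C3), we have $\mathbb E\xi_1\xi_1^T=(1-\kappa)I/N$. By the central limit theorem, $\sqrt N\phi_1^T\phi_2$ converges in law to a product of $Q$ independent standard normal variables. Both it and its limit have second moment one, so its square is uniformly integrable. The variable $\xi_1^T\xi_2$ is a signed sum of four conditional expectations of $\phi_1^T\phi_2$, which gives (C3).

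**Truncation.** Call $r$ *good* if $\|\hat\phi_r\|\le2$ and $\pi_r:=\Pr(\|\phi_r\|\le2\,|\,\omega_r)\ge1/2$. By (C1), $\pi_r\to1$ in probability, and $r$ is good with probability tending to one.

For good $r$, keep $\hat\phi_r$ and condition the law of $\phi_r$ given $\omega_r$ on $\|\phi_r\|\le2$. For bad $r$, set both vectors to zero. On good indices the new conditional law has density at most $2$ with respect to the old one, so (C1)–(C3) persist.

Let $p_1^\circ$ be the new density of $y$, and let $v=\sum_{r\text{ bad}}x_r\phi_r$ in the original model. Given $\omega$,
$$p_1(y)\ge\Big(\prod_{r\text{ good}}\pi_r\Big)\,\mathbb E_v\,p_1^\circ(y-v).$$
Concavity of the $s$-th power and symmetry of the law of $v$ give
$$\int p_0^{1-s}\big(\mathbb E_vp_1^\circ(\cdot-v)\big)^s\ge\mathbb E_v\int p_0(\cdot+v)^{1-s}(p_1^\circ)^s\ge e^{\mu_N^\circ(s)}\,\mathbb E_ve^{-\|v\|^2/2}.$$
Integrate over $x$ in the last factor, then use Hadamard's and Jensen's inequalities. This yields $e^{\mu_N^\circ(s)-\mu_N(s)}\le\prod_r\ell_r$, where $\ell_r=1/\pi_r$ for good $r$ and $\ell_r=\mathbb E[(1+\rho\|\phi_r\|^2)^{1/2}|\omega_r]$ for bad $r$.

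The $\ell_r$ are i.i.d., and $\mathbb E\ell_r\to1$ by bounded convergence and the Cauchy–Schwarz inequality. Thus $\mathbb E\prod_r\ell_r=e^{o(N)}$. Markov's inequality and the Borel–Cantelli lemma conclude the proof. $\square$

## Appendix C. Proof of Lemma 5

Put $T=(1-s)(I-\hat\Sigma^{-1})$. For $\theta=(\theta_1,\theta_2)$ near $\mathbf 1=(1,1)$, define
$$\Sigma_\theta=\theta_1\rho\Phi\Phi^T+\theta_2I,\qquad Y_\theta=\det(I+T\Sigma_\theta)^{-1/2}.$$
Then $Y_\theta$ is the expectation of $e^{-(1-s)S(y)}$ given $(\Phi,\omega)$, when the variances of $x$ and $z$ are multiplied by $\theta_1$ and $\theta_2$. In particular, $Z_1=\mathbb E[Y_{\mathbf 1}|\omega]$. Moreover,
$$Z_0^2=\frac{\det\hat\Sigma}{\det(sI+(1-s)\hat\Sigma)},\qquad Y_\theta^{-2}=\frac{\det\mathcal M}{\det\hat\Sigma},\qquad \mathcal M=\begin{pmatrix}A&I\\-I&B\end{pmatrix},$$
with $A=\hat\Sigma-I$ and $B=I+(1-s)\Sigma_\theta$.

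If $\kappa<1$, then $a>0$, and the symmetric part of $\mathcal M$ shows that $\|\mathcal M^{-1}\|\le1/\min(a,1)$. If $\kappa=1$, we need only $Y_{\mathbf 1}=\det(I+(1-s)\rho\Phi\Phi^T)^{-1/2}$, and Steps 1 and 2 are applied to this simpler expression.

**Step 1: Reduction to Gaussian columns.** In the comparison model, $\hat\phi_r\sim\mathcal N(0,\kappa I/N)$ and $\xi_r\sim\mathcal N(0,(1-\kappa)I/N)$ are independent. This model satisfies (C1).

Let $V$ be $Z_0$ or $Y_\theta^{-1}$. Fix all columns but the $r$-th, and let $V^{(r)}$ be the value of $V$ at $\phi_r=\hat\phi_r=0$. Restoring the column is an update of rank at most two. By the matrix determinant lemma, $(V/V^{(r)})^2$ is a fixed rational function, with denominator at least one, of finitely many bilinear forms in $\phi_r$ and $\hat\phi_r$. The matrices of these forms have norm at most $C$. Furthermore,
$$1\le(V/V^{(r)})^2\le C(1+\|\phi_r\|^2)(1+\|\hat\phi_r\|^2).$$
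The lower bound holds because $V$ is increasing in $\hat\Sigma$ and in $\Sigma_\theta$.

By (C1), $V/V^{(r)}$ is uniformly integrable and is within $o(1)$, in probability, of a bounded number that is the same for both column laws. This holds uniformly in the other columns. Exchanging the law of one column therefore multiplies $\mathbb EV^{\pm1}$ by $1+o(1)$. Exchanging all $R$ columns multiplies it by $e^{o(N)}$.

**Step 2: Concentration in the Gaussian model.** For fixed $b,\epsilon>0$ and $D\succeq\epsilon I$, the gradient of $W\mapsto\log\det(D+bWW^T)$ has bounded operator norm, hence Frobenius norm $O(\sqrt N)$. We also have $\det\mathcal M=\det A\det(B+A^{-1})=\det B\det(A+B^{-1})$. It follows that $\log V$ is an $O(1)$-Lipschitz function of the underlying standard normal variables. Consequently,
$$\log\mathbb EV^{\pm1}=\pm\mathbb E\log V+O(1). \tag{A1}$$
The Marchenko–Pastur theorem now gives $N^{-1}\log\mathbb EZ_0^{\pm1}\to\pm\Lambda_0$. For $\kappa=1$, it also gives $N^{-1}\log\mathbb EY_{\mathbf 1}^{\pm1}\to\pm\Lambda_1$.

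For $\kappa<1$, (A1) and the inequalities of Markov and Jensen show that $\log\mathbb E[Y_\theta|\hat\Phi]-\log\mathbb EY_\theta$ is bounded in probability. We may thus evaluate $\mathbb E[Y_\theta|\hat\Phi]$ along a sequence for which $\|\hat\Phi\|$ is bounded and the spectrum of $\hat\Phi\hat\Phi^T$ converges to the law of $\kappa\lambda$.

**Step 3: Evaluation in the Gaussian model for $\kappa<1$.** Write $\|x\|^2=\rho uRv$. Given $x$, we have $y\sim\mathcal N(\hat\Phi x,\sigma I)$ with $\sigma=\theta_2+(a+o(1))v$. The conditional expectation of $e^{-y^TTy/2}$ is
$$\det(I+\sigma T)^{-1/2}\exp\big(-\tfrac12x^T\hat\Phi^TT(I+\sigma T)^{-1}\hat\Phi x\big).$$
For bounded $v$, its logarithmic derivative in $\sigma$ is $O(N)$. On a shell where $v$ varies by a factor $1+O(\epsilon)$, we may therefore freeze $\sigma$ at the cost of a factor $e^{O(\epsilon N)+o(N)}$.

Up to a factor of the same size, the ratio of the densities of $\mathcal N(0,\theta_1\rho I)$ and $\mathcal N(0,v\gamma I)$ on this shell is $\exp(R[h(w)-h(uv/\theta_1)])$. Under the second prior, with $\sigma=\theta_2+av$, the vector $y$ is centered Gaussian with covariance $\theta_2I+v(\hat\Sigma-I)$. The shell thus contributes at most $\exp(N[G(v,\theta)+O(\epsilon)+o(1)])$, where
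$$G(v,\theta)=c\,[h(w)-h(uv/\theta_1)]-\frac12\Big\langle\log\Big(1+\frac{(1-s)t}{1+t}(\theta_2+vt)\Big)\Big\rangle .$$
The region $v\notin[1/L,L]$ has prior probability at most $e^{-C_LN}$ with $C_L\to\infty$ as $L\to\infty$, and the integrand is at most one. Hence $\limsup N^{-1}\log\mathbb EY_\theta\le\max_vG(v,\theta)$.

The function $G$ has negative second derivative in $\log v$. The first equation in (4) says that $\partial_vG(1,\mathbf 1)=0$, and $G(1,\mathbf 1)=\Lambda_1$. Differentiating the maximum in $\theta$ gives
$$\limsup\frac{\log\mathbb EY_\theta}N\le\Lambda_1-\frac{c(1-u)}2(\theta_1-1)-\frac{\langle d\rangle}2(\theta_2-1)+O(\|\theta-\mathbf 1\|^2). \tag{A2}$$

For the matching lower bound at $\theta=\mathbf 1$, take the prior $\mathcal N(0,\gamma I)$, freeze $\sigma=1+a$, and reweight by $e^{-y^TTy/2}$. Then $x$ is centered Gaussian with covariance $\gamma I-\gamma^2\hat\Phi^T(T^{-1}+\hat\Sigma)^{-1}\hat\Phi$. By the second equation in (4), the trace of this matrix divided by $R$ tends to
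$$\gamma\big(1-\kappa\gamma\langle\lambda d\rangle/c\big)=\gamma w=\rho u .$$
The shell $|v-1|\le\epsilon$ therefore carries a fraction $1-o(1)$ of the reweighted mass. The estimate for that shell is thus also a lower bound. With (A1), we obtain $N^{-1}\log\mathbb EY_{\mathbf 1}^{\pm1}\to\pm\Lambda_1$.

**Step 4: Conclusion.** By Step 1, these limits and (A2) hold in every admissible model. We have $\mathbb EZ_1=\mathbb EY_{\mathbf 1}$ and $\mathbb EZ_1^{-1}\le\mathbb EY_{\mathbf 1}^{-1}$. Markov's inequality and the Borel–Cantelli lemma give the almost sure limits of $N^{-1}\log Z_i$. They also show that, almost surely, (A2) holds for $\mathbb E[Y_\theta|\omega]$ at all rational $\theta$ near $\mathbf 1$. Finally,
$$\frac{\mathbb E[Y_\theta|\omega]}{Z_1}=\theta_1^{-R/2}\theta_2^{-N/2}\,\tilde{\mathbb E}\exp\Big((1-\theta_1^{-1})\frac{\|x\|^2}{2\rho}+(1-\theta_2^{-1})\frac{\|z\|^2}2\Big).$$
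Take one coordinate of $\theta$ equal to $1\pm\epsilon$ and the other equal to $1$. A deviation of size $\delta$ in (7) then has $\tilde P$-probability at most $2\exp(N[-\min(1,c)\epsilon\delta/2+O(\epsilon^2)+o(1)])$. This tends to zero for small $\epsilon$. $\square$

## Appendix D. Proof of Lemma 6

If $\kappa=1$, then $\hat\Sigma$ is the covariance of $y$ under $\mathcal H_1$, and $\bar z=\hat\Sigma^{-1}y$ exactly. Assume that $\kappa<1$.

Let $\mathbb E_r$ denote integration over fresh independent vectors $\xi,\xi'$, each with the unweighted law of $\xi_r$ given $\omega_r$. Let $\mathbb E_{r,r'}$ be the same, except that $\xi'$ has the law attached to $r'$. These vectors have norm at most $4$. Put $\Gamma_r=\mathbb E_r\xi\xi^T$ and $\Gamma=\sum_r\Gamma_r$.

**Step 1: Two properties of $\omega$.** We claim that, almost surely,
$$\sum_{r,r'}\mathbb E_{r,r'}|\xi^T\xi'|^3=o(N), \tag{A3}$$
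$$\sup_{\|M\|\le1}\sum_r\mathbb E_r|\xi^TM\xi-(1-\kappa)\tau(M)|=o(N). \tag{A4}$$

The diagonal terms of (A3) are i.i.d. and bounded, with mean $o(1)$ by (C2). Hoeffding's inequality handles them. The off-diagonal sum $U$ has mean $o(N)$, by boundedness and the uniform integrability in (C3).

Given $\omega_r$, the $r$-th row of $U$ is a sum of independent bounded nonnegative terms whose total mean is $O(1)$, again by (C3). Its fourth moment is therefore bounded. The increments of the Doob martingale of $U$ are thus bounded in $L^4$, and Burkholder's inequality gives $\mathbb E|U-\mathbb EU|^4=O(N^2)$. The Borel–Cantelli lemma proves (A3).

In (A4), condition (C2) and Hoeffding's inequality allow us to replace $\xi^TM\xi$ by $\operatorname{Tr}M\Gamma_r$. Put $B_r=\Gamma_r-(1-\kappa)I/N$. Symmetrization and contraction, with independent signs $\varepsilon_r$, give
$$\mathbb E\sup_{\|M\|\le1}\sum_r|\operatorname{Tr}MB_r|\le R\sup_{\|M\|\le1}\mathbb E|\operatorname{Tr}MB_1|+4\sqrt N\,\mathbb E\Big\|\sum_r\varepsilon_rB_r\Big\|_F .$$
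The first term is $o(N)$ by (C1). The second is $o(N)$ because $\mathbb E\|\Gamma_1\|_F^2=\mathbb E(\xi_1^T\xi_1')^2\to0$. The bounded differences inequality proves (A4).

Fix $\omega$ such that (A3), (A4) and (7) hold. Call a random vector *negligible* if its squared norm has $\tilde P$-expectation $o(N)$.

**Step 2: The conditional law of one column.** Under $\tilde P$ and given $\Xi$, the pair $(x,z)$ is centered Gaussian with covariance at most $\operatorname{diag}(\rho I,I)$. Let $K=\tilde{\mathbb E}[zz^T|\Xi]$. The conditional variances of $\|x\|^2$ and $\|z\|^2$ are $O(N)$, so (7) gives
$$\tau(K)\to1-\langle d\rangle,\qquad R^{-1}\tilde{\mathbb E}[\|x\|^2|\Xi]\to\rho u \tag{A5}$$
in probability.

Enlarge the probability space by an independent uniform index $r$ and its fresh vectors $\xi,\xi'$. The limits that follow are in probability on this space. The diagonal part of (A3) gives $\|\Gamma_r\|\to0$. Hence $v^T\xi\to0$ for every bounded random vector $v$ that is independent of $\xi$ given $r$. By (A4) and (A5),
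$$\|\xi\|^2\to1-\kappa,\qquad \xi^TK\xi\to\beta:=(1-\kappa)(1-\langle d\rangle).$$
The supremum in (A4) is what permits the random choice $M=K$.

Define $m(b)=\mathbb E_r\exp(b\,\xi^Tz-\beta b^2/2)$. Its first two moments given $(\Xi,r)$ are
$$\mathbb E_r\,e^{b^2(\xi^TK\xi-\beta)/2}\qquad\text{and}\qquad\mathbb E_r\,e^{b^2((\xi+\xi')^TK(\xi+\xi')-2\beta)/2}.$$
Both tend to one, so $m(b)\to1$. On compact intervals, the suprema of $|m'|$ and $|m''|$ have bounded moments. Therefore $m\to1$ and $m'\to0$ uniformly on compact intervals.

Let $\mathcal G_r$ be generated by $y$, $x$ and $(\xi_j)_{j\ne r}$. The vector $z+x_r\xi_r$ is $\mathcal G_r$-measurable. By Bayes' formula, the law of $\xi_r$ given $\mathcal G_r$ has density $D_r=W_r/\mathbb E_rW_r$ with respect to the law of $\xi$, where
$$W_r(\xi)=\exp\big(x_r\xi^T(z+x_r\xi_r)-x_r^2\|\xi\|^2/2\big).$$
Put $D_r^0(\xi)=\exp(x_r\xi^Tz-\beta x_r^2/2)$. Then
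$$W_r=D_r^0\exp\big(x_r^2[\beta/2+\xi^T\xi_r-\|\xi\|^2/2]\big).$$
The bracket is bounded and tends to a constant, while $\mathbb E_rD_r^0=m(x_r)\to1$. On $\{|x_r|\le L\}$, the variables $D_r^0$, $W_r$ and $1/\mathbb E_rW_r\le\mathbb E_rW_r^{-1}$ have bounded moments of every order. Consequently, for each fixed $L$,
$$(D_r-D_r^0)\,\mathbf 1_{\{|x_r|\le L\}}\to0\quad\text{in every }L^p,\ p<\infty. \tag{A6}$$

**Step 3: The posterior mean of the core.** We have
$$\tilde{\mathbb E}[\xi_r^Tz|\mathcal G_r]=\mathbb E_r\big[D_r\,\xi^T(z+x_r\xi_r-x_r\xi)\big].$$
By Step 2, on $\{|x_r|\le L\}$ this equals $m'(x_r)+\beta x_rm(x_r)-(1-\kappa)x_r$ up to an error that vanishes in $L^2$. It therefore equals $-(1-\kappa)\langle d\rangle x_r$ up to such an error. Since $x_r$ and $\xi_r^Tz$ have bounded fourth moments, we can let $L\to\infty$. Thus $\tilde{\mathbb E}[\Xi^Tz|y]+(1-\kappa)\langle d\rangle\bar x$ is negligible.

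Given $(y,\Xi)$, the score of the density of $x$ is $\Phi^Tz-x/\rho$, and it has mean zero. Hence $\bar x/\rho=\hat\Phi^T\bar z+\tilde{\mathbb E}[\Xi^Tz|y]$. By (5),
$$e_1:=\bar x-\gamma\hat\Phi^T\bar z\quad\text{is negligible.} \tag{A7}$$

**Step 4: The posterior mean of $\Xi x$.** By duality, (A4) implies
$$\sup_{|b_r|\le1}\Big\|\sum_rb_rB_r\Big\|_*=o(N). \tag{A8}$$
Let $\Pi$ be the spectral projector of $\Gamma$ on $[0,c+1]$, and let $\Pi^\perp=I-\Pi$. Taking $b_r=1$ shows that $\operatorname{rank}\Pi^\perp+\operatorname{Tr}\Gamma\Pi^\perp=o(N)$. For any functions $g_r$, the Cauchy–Schwarz inequality gives
$$\Big\|\Pi\sum_r\mathbb E_r[\xi\,g_r(\xi)]\Big\|^2\le(c+1)\sum_r\mathbb E_rg_r^2. \tag{A9}$$
We shall prove that
$$e_2:=\Pi\big(\tilde{\mathbb E}[\Xi x|y]-a\bar z\big)\quad\text{is negligible.} \tag{A10}$$

*Cutting off the core.* Let $\chi$ be smooth, odd and compactly supported, with $|\chi'|\le1$ and $\chi(b)=b$ on $[-L,L]$. Given $\Xi$, the vector $\sum_r(x_r-\chi(x_r))\xi_r$ is centered. By the Poincaré inequality, its expected squared norm is at most $\epsilon_LN$, where $\epsilon_L\to0$ as $L\to\infty$.

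In $\tilde{\mathbb E}[\sum_r\chi(x_r)\xi_r|y]$, condition the $r$-th term on $\mathcal G_r$. This replaces $\xi_r$ by $\mathbb E_r[\xi D_r]$. After multiplication by $\Pi$, (A6) and (A9) let us replace $D_r$ by $D_r^0$ with a negligible error. We are left with $\Pi\,\tilde{\mathbb E}[F|y]$, where
$$F(x,z)=\sum_r\mathbb E_r[\xi\,\psi(x_r,\xi^Tz)],\qquad \psi(b,k)=\chi(b)e^{bk-\beta b^2/2}.$$

*Linearizing $F$.* For fixed $\xi$, the derivatives of $\psi$ of order at most two, evaluated at $(x_r,\xi^Tz)$, have second moments given $\Xi$ bounded by a constant $C_L$. Expanding the squared norms gives
$$\tilde{\mathbb E}\big[\|\partial_xF\|_F^2+\|\partial_x\partial_zF\|_F^2+\|\partial_z^2F\|_F^2\,\big|\,\Xi\big]\le C_L\sum_r\mathbb E_r\big(|\xi^T\xi'|+|\xi^T\xi'|^2\big)+C_L\sum_{r,r'}\mathbb E_{r,r'}|\xi^T\xi'|^3 .$$
This is $o(N)$ by (A3) and Hölder's inequality.

Let $J=\tilde{\mathbb E}[\partial_zF|\Xi]$. The function $F$ is odd, so $F-Jz$ is centered given $\Xi$. Apply the Poincaré inequality to $F-Jz$, and then to $\partial_zF-J$. It follows that $F-Jz$ is negligible.

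*Identifying $J$.* We have
$$J=\sum_r\mathbb E_r[\xi\xi^Tj_r(\xi)],\qquad j_r(\xi)=\tilde{\mathbb E}\big[x_r\chi(x_r)e^{x_r\xi^Tz-\beta x_r^2/2}\,\big|\,\Xi\big].$$
The number $j_r(\xi)$ is a continuous function of the conditional covariance matrix of $(x_r,\xi^Tz)$, which ranges over a compact set. The variance of $\xi^Tz$ tends to $\beta$. The covariance $\xi^T\tilde{\mathbb E}[x_rz|\Xi]$ tends to zero, because $\|\tilde{\mathbb E}[x_rz|\Xi]\|\le\sqrt\rho$. At these limiting values, $j_r$ equals $b_r:=\tilde{\mathbb E}[x_r\chi(x_r)|\Xi]$. Hence $j_r(\xi)-b_r\to0$ boundedly, and (A8) gives
$$\tilde{\mathbb E}\|J-a_LI\|_*=o(N),\qquad a_L=\frac{1-\kappa}N\sum_rb_r .$$

By (A9), $\|\Pi Jv\|^2\le C_L\,v^T\Gamma v$ for every $v$. Thus $\Pi J\Pi$ has bounded operator norm, and $\|\Pi J\Pi^\perp\|_F^2=o(N)$. Using $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$ on $\Pi(J-a_LI)\Pi$, we get $\tilde{\mathbb E}\|\Pi(J-a_LI)\|_F^2=o(N)$. As $K\preceq I$, the vector $\Pi(J-a_LI)z$ is negligible.

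Finally, $a_L$ is bounded and depends only on $\Xi$. By (A5), $|a_L-a|\le\epsilon_L'+o(1)$ in probability, with $\epsilon'_L\to0$ as $L\to\infty$. Letting $N\to\infty$ and then $L\to\infty$ proves (A10).

**Step 5: Conclusion.** Substitute (A7) and (A10) into $y=\bar z+\hat\Phi\bar x+\tilde{\mathbb E}[\Xi x|y]$. For some $e_3\in\ker\Pi$,
$$\hat\Sigma^{-1}y-\bar z=\hat\Sigma^{-1}(\hat\Phi e_1+e_2+e_3).$$
The matrices $\hat\Sigma^{-1}$ and $\hat\Sigma^{-1}\hat\Phi$ have bounded norms. So the component of this vector orthogonal to $\hat\Sigma^{-1}\ker\Pi$ is negligible.

The subspace $\hat\Sigma^{-1}\ker\Pi$ depends only on $\omega$ and has dimension $o(N)$. Moreover, $\tilde{\mathbb E}\bar z\bar z^T\preceq I$ and $\tilde{\mathbb E}yy^T\preceq T^{-1}\preceq\frac{1+a}{(1-s)a}I$. The component in that subspace is therefore negligible as well. $\square$

## Appendix E. Proof of Result 4

**First statement.** Let $s$ maximize (8). The set of tuples of factors with operator norms at most $3$ has a $1/n$-net, in operator norm, of cardinality $e^{O(n^2\log n)}$. This is $e^{o(N)}$ because $Q\ge3$.

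For a net point $j$ with Kronecker product $\Phi_j$, let $p_{(j)}$ be the centered Gaussian density with covariance $\Sigma_j=(1+\delta)I+\rho\Phi_j\Phi_j^T$. Here $\delta=C/n$ with $C$ sufficiently large. Put $m_j=\log\int p_0^{1-s}p_{(j)}^s$ and $\eta_j=(m_j+NE_\otimes^\star)/s$. Choose $\mathcal H_1$ if $\log(p_{(j)}/p_0)>\eta_j$ for some $j$. By Markov's inequality and a union bound, the false alarm probability is at most $e^{-NE_\otimes^\star+o(N)}$.

Almost surely, the true factors eventually have norms at most $3$. With $\Sigma=I+\rho\Phi\Phi^T$, a nearest net point satisfies $\Sigma\preceq\Sigma_j\preceq\Sigma+2\delta I$. The true density is then at most $(1+2\delta)^{N/2}p_{(j)}$. Since $f_s$ is Lipschitz, (8) gives
$$m_j=-\operatorname{Tr}f_s(\Sigma_j-I)=-NE_\otimes^\star+o(N).$$
The miss probability is thus at most $(1+2\delta)^{N/2}e^{m_j+(1-s)\eta_j}=e^{-NE_\otimes^\star+o(N)}$. The matching lower bound holds because no detector improves on the Bayes detector with known factors.

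**Second statement, lower bound.** Put $\Delta=\min_qN_qM_q$ and $\epsilon=n^{-(Q-2)/4}$. Revealing the factors can only decrease the average error.

Consider the event that a factor with $N_qM_q=\Delta$ has norm at most $3\epsilon$ and the others have norms at most $3$. By rescaling the Gaussian density, its probability is at least $\epsilon^\Delta/2$ for large $n$. On this event, $\mathrm{KL}(p_0\|p_1)\le CN\epsilon^4=O(n^2)$. The inequality $\int\min(p_0,p_1)\ge\frac12e^{-\mathrm{KL}(p_0\|p_1)}$ [22] gives $\mathbb EP_e^{(N)}\ge\epsilon^\Delta e^{-O(n^2)}$.

**Second statement, upper bound.** Ignore the side information, and choose $\mathcal H_1$ when $\|y\|^2>N+\sqrt N\,n\log n$. As $n\log n=o(\sqrt N)$, Bernstein's inequality bounds the false alarm probability by $e^{-n^2\log^2n/C}$.

Fix a small $\delta>0$. Let $k=\lceil\delta n\rceil$, and let $\sigma_q$ be the $k$-th largest singular value of $\Phi^{(q)}$. Suppose that $\prod_q\sigma_q\ge\epsilon\log n$. Under $\mathcal H_1$, $\|y\|^2$ then stochastically dominates
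$$\sum_{i=1}^N\big(1+\rho\epsilon^2\log^2n\;\mathbf 1_{\{i\le k^Q\}}\big)g_i^2,$$
with independent standard normal $g_i$. The weights are bounded. The mean exceeds $N$ by an amount of order $\sqrt N\,n\log^2n$. For large $n$, the miss probability is again at most $e^{-n^2\log^2n/C}$.

It remains to bound $\Pr(\prod_q\sigma_q<\epsilon\log n)$. The event $\|\Phi^{(q)}\|>n$ has probability at most $e^{-n^3/C}$ and can be discarded.

Suppose that $\|\Phi^{(q)}\|\le n$ and $\sigma_q\le b\le1$. Write the rank-$k$ truncation of $\Phi^{(q)}$ as $UV^T$, where $U$ and $V$ have $k$ columns and entries bounded by $n$. Round these entries to $bn^{-3}\mathbb Z$. This places $\Phi^{(q)}$ within Frobenius distance $2b\sqrt{M_q}$ of one of at most $(3n^4/b)^{k(N_q+M_q)}$ fixed matrices.

Multiplying the volume of such a ball by the maximum of the Gaussian density bounds its probability by $(4b)^{N_qM_q}$. Hence, for large $n$ and all $b\in(0,1]$,
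$$\Pr\big(\sigma_q\le b,\ \|\Phi^{(q)}\|\le n\big)\le n^{C\delta n^2}\,b^{\Delta-C\delta n^2},$$
with $C$ independent of $\delta$. For $p=\Delta-C\delta n^2-1$, integration gives $\mathbb E[\sigma_q^{-p};\|\Phi^{(q)}\|\le n]\le1+p\,n^{C\delta n^2}$. By independence of the factors and Markov's inequality,
$$\Pr\Big(\prod_q\sigma_q<\epsilon\log n,\ \max_q\|\Phi^{(q)}\|\le n\Big)\le(\epsilon\log n)^p\big(1+p\,n^{C\delta n^2}\big)^Q .$$
The logarithm of the right-hand side is $-(\frac{Q-2}4+O(\delta)+o(1))\Delta\log n$. Letting $\delta\to0$ completes the proof. $\square$
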